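# The Exact Label Complexity of Selective Sampling for Label Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many labels selective sampling saves in label ranking, for every cost function. Suppose that the best of $N$ ranking functions has risk at most $\beta$ and that the learner must come within $\varepsilon$ of it. We prove that, as $N$ grows, the worst-case number of queries is $(1+o(1))\ln N/I_{\rm act}$, while random sampling needs $(1+o(1))\ln N/I_{\rm pas}$ labels. Both constants are given by explicit mutual information problems, which differ only in that a maximum replaces an average. The formula yields a dichotomy: at high accuracy, the saving is unbounded as $\beta\to0$ if and only if every label singles out a best ranking. For the Kendall and Spearman costs, selective sampling needs exactly a fraction $2\beta$ of the labels. For the rank loss with relevance judgments on $A$ alternatives, no strategy saves more than a fraction $2/(A-1)$ in the worst case.

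## 1 Introduction

This paper computes the number of labels needed to learn a label ranking function, that is, a map from instances to orderings of a finite set of alternatives, when the learner chooses the instances to be labeled.

The question comes from Amini, Usunier, Laviolette, Lacasse and Gallinari [2]. They attach a divergence between rankings to an arbitrary cost, and they query the instances on which the current function diverges most from a reference built by cross-validation. Extending [11], they prove a risk bound that survives the querying. This bound does not show that any label is saved, and it cannot fall below the risk of the reference. They also argue that the margin heuristic of [5], which works for total orders, is ill-suited to relevance judgments. Their work leaves three questions. For which costs does selective sampling provably help? By how much? Which strategy is best?

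Existing theory answers such questions up to constant or logarithmic factors, mostly for binary classification. With VC dimension $d$ and best risk $\beta$, order $d\beta^2/\varepsilon^2$ queries are necessary [12,3], against $d\beta/\varepsilon^2$ random labels. Upper bounds long carried an extra factor, such as a disagreement coefficient (see [10]), until Hanneke [9] removed it from the leading term for every binary class. The bounds of [3,13] for more general costs retain such coefficients. Work on active ranking such as [1] learns a single ordering from pairwise queries, which is a different problem.

We give an exact answer for all costs, in the worst case over classes of a given size. After fixing notation in section 2, we prove in section 3 a formula for the label complexity, including its leading constant. To our knowledge this constant was not known even for binary classification. The upper bound is attained by a strategy that reads a stream of instances and revises a randomized reference after each query. The lower bound holds even with deterministic labels, as assumed in [2]. In section 4 we use the formula to decide which costs benefit from selective sampling. As $N\to\infty$ and then $\varepsilon\to0$, the coefficient of $\ln N/\varepsilon^2$ is the following, for $0<\beta\le1/2$.

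| Labels and cost | Random sampling | Selective sampling |
|---|---|---|
| Total orders, Kendall or Spearman | $\beta$ | $2\beta^2$ |
| Relevance judgments, rank loss | $\beta$ | between $\left(\frac{A-2}{A-1}\right)^2\beta$ and $\beta$ |

The difficulty that [2] identified for one heuristic therefore affects every strategy. We also show that their divergence restores a saving, for every cost, when the reference is close to the best function.

Several tools are borrowed. Trading expected cost against mutual information is the idea of rate-distortion theory [17]. Progress is measured by information gain in [8,16]. Our query rule follows the principle of exploration by optimization [15,14] and its high-probability form [7]. The lower bound adapts the soft-covering argument of [20,6] to adaptively chosen instances. The formula for random sampling, included for comparison, is close in spirit to Vovk's exact analysis of prediction with expert advice [19].

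## 2 Notation

Let $\mathcal Y$ be the set of rankings of $\{1,\dots,A\}$, where $y(i)$ is the position of alternative $i$. Let $\mathcal L$ be a finite set of labels and $c:\mathcal Y\times\mathcal L\to[0,1]$ a cost. Apart from the examples, we use only that $\mathcal Y$ is finite.

A ranking $y$ is *perfect* for $\ell$ if $c(y,\ell)=0$. We suppose that every label has a perfect ranking. This is arranged by subtracting $\min_y c(y,\ell)$, which changes no difference of risks. When an argument of $c$ is a distribution, we take the expectation. The *Bayes risk* of a distribution $p$ on $\mathcal L$ is the concave function $r(p)=\min_y c(y,p)$, and the minimizers are the *Bayes rankings* of $p$. We assume $r^*=\max_p r(p)>0$, since otherwise one ranking is perfect for all labels.

When labels are total orders, the Kendall and Spearman costs are
$$c(y,\ell)=\tfrac12\big(1-\langle\psi(y),\psi(\ell)\rangle\big),\tag{1}$$
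where $\psi(y)$ is the unit vector proportional to $(\operatorname{sign}(y(i)-y(j)))_{i<j}$ or to $(y(i)-\frac{A+1}2)_i$, respectively. When a label is a nonempty proper subset $\ell$ of relevant alternatives, the *rank loss* is the fraction of misordered relevant–irrelevant pairs:
$$c(y,\ell)=\frac1{|\ell|(A-|\ell|)}\sum_{i\in\ell}\Big(y(i)-\frac{|\ell|+1}2\Big).\tag{2}$$

Examples $(x,\ell)$ are drawn i.i.d. from an unknown distribution $\mathcal D$ with marginal $\mathcal D_{\mathcal X}$. A ranking function maps instances to $\mathcal Y$, and a randomized one maps them to distributions on $\mathcal Y$. The risk of either is $\operatorname{err}(f)=\mathbb E\,c(f(x),\ell)$.

A *passive* learner with budget $n$ receives $n$ labeled examples. A *selective* learner with budget $n$ reads finitely many unlabeled instances and decides after each one whether to request its label, making at most $n$ requests. Both return a possibly randomized ranking function $\hat f$.

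Fix $\beta\ge0$, $\varepsilon>0$ and $\delta\in(0,1)$. A learner *succeeds on* a class $\mathcal H$ of ranking functions if
$$\mathbb P\Big(\operatorname{err}(\hat f)\le\min_{h\in\mathcal H}\operatorname{err}(h)+\varepsilon\Big)\ge1-\delta\quad\text{whenever}\quad\min_{h\in\mathcal H}\operatorname{err}(h)\le\beta .$$
Let $n_{\rm act}(N)$ be the least budget with which, for every instance space and every class of at most $N$ functions, some selective learner succeeds. Define $n_{\rm pas}(N)$ in the same way for passive learners. Logarithms are natural.

## 3 A Formula for the Number of Queries

In this section we state the formula, give a strategy that attains it, and prove that no strategy does better.

### 3.1 The Information in a Useful Hint

A *hint* is a joint distribution $P$ of a ranking $Y$ and a label $L$. We write $\pi$ and $p$ for its marginals and $I(P)$ for the mutual information between $Y$ and $L$. Its *cost* and *gain* are
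$$C(P)=\mathbb E_P\,c(Y,L),\qquad G(P)=r(p)-C(P).$$
The gain is the advantage of following $Y$ over using the best fixed ranking. All three quantities are continuous in $P$, and $G$ is concave.

Two hints will be used repeatedly. The hint $P^0$ is a point mass on a label and one of its perfect rankings, and has $C=G=I=0$. The hint $P^*$ draws $L$ from a maximizer of $r$ and takes $Y$ perfect for $L$. It has $C=0$ and $G=r^*$.

**Definition 1.** *A finite family of hints $P_j$, with positive weights $w_j$ summing to one, is* admissible *if $\sum_jw_jC(P_j)\le\beta$ and $\sum_jw_jG(P_j)\ge\varepsilon$. Taking infima over admissible families, let*
$$I_{\rm act}(\beta,\varepsilon)=\inf\ \max_j I(P_j),\qquad I_{\rm pas}(\beta,\varepsilon)=\inf\ \sum_jw_jI(P_j).$$

By Carathéodory's theorem applied to the points $(C,G,I)$, four hints suffice. Pinsker's inequality gives $G\le\sqrt{I/2}$, so $I_{\rm act}\ge I_{\rm pas}\ge2\varepsilon^2$.

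**Theorem 2.** *For every cost, every $\beta\ge0$, every $\varepsilon\in(0,r^*)$ and every $\delta\in(0,1)$,*
$$\lim_{N\to\infty}\frac{n_{\rm act}(N)}{\ln N}=\frac1{I_{\rm act}(\beta,\varepsilon)},\qquad\lim_{N\to\infty}\frac{n_{\rm pas}(N)}{\ln N}=\frac1{I_{\rm pas}(\beta,\varepsilon)}.$$
*The limits are unchanged if labels are a deterministic function of the instance, if the learner knows $\mathcal D_{\mathcal X}$, or if it must return a deterministic ranking function.*

One may read $j$ as a region of the instance space and $Y$ as the output of the unknown best function. A label from region $j$ reveals $I(P_j)$ nats about that function, and there are $\ln N$ nats to reveal. A passive learner collects the average over regions, and a selective learner collects the maximum.

### 3.2 An Optimal Query Selection Strategy

To obtain bounds with high probability we use a variant of Sibson's information [18]. For $s\in(0,1)$ let
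$$J_s(P)=\min_\nu\ \frac1s\Big(1-\mathbb E_P\Big[\Big(\frac{\nu(Y)}{P(Y\mid L)}\Big)^s\Big]\Big),$$
where $\nu$ ranges over distributions on $\mathcal Y$.

**Lemma 3.** *As $s\downarrow0$, $J_s$ increases to $I$ uniformly over hints.*

Proof: The expectation equals $\sum_{y,\ell}P(y,\ell)^{1-s}(\nu(y)p(\ell))^s$, which is jointly continuous in $(P,\nu)$. Hence $J_s$ is continuous. As $s\downarrow0$, $(1-z^s)/s$ increases to $-\ln z$. An increasing limit of continuous functions commutes with the minimum over a compact set, so $J_s(P)$ increases to $\min_\nu\mathbb E_P\ln\frac{P(Y\mid L)}{\nu(Y)}=I(P)$. Dini's theorem gives uniformity. ∎

Fix $s\in(0,1)$, rates $0<R<R'$ and a slack $\xi>0$, and put $\eta=1-e^{-s(R'-R)}$. A *tolerance* is a function $t:\mathcal Y\times\mathcal L\to[0,\infty)$ such that
$$G(P)\le\mathbb E_P\,t(Y,L)\quad\text{for every hint with }J_s(P)\le R'.\tag{3}$$

A *vote* is a nonnegative vector $v$ on $\mathcal Y$ of total mass at most one. A *move* consists of a ranking $\hat y$, a decision $Q\in\{0,1\}$ to query, and a strictly positive distribution $q(\cdot\mid\ell)$ on $\mathcal Y$ for each label. This distribution will replace the vote if $\ell$ is observed.

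**Lemma 4.** *For every tolerance $t$ and vote $v$, there is a finitely supported random move such that, for all $y$ and $\ell$,*
$$\mathbb E\Big[Q\Big(e^{sR}\Big(\frac{v(y)}{q(y\mid\ell)}\Big)^s-1\Big)+\eta\big(c(\hat y,\ell)-c(y,\ell)-t(y,\ell)-\xi\big)\Big]\le0.\tag{4}$$

Proof: For a fixed move, the bracket defines a vector $u\in\mathbb R^{\mathcal Y\times\mathcal L}$. If the convex hull of these vectors missed the open negative orthant, a separating hyperplane would give a hint $P$ with $\mathbb E_Pu\ge0$ for every move. It therefore suffices to find, for each $P$, a move with $\mathbb E_Pu<0$.

Let $\hat y$ be a Bayes ranking of $p$. The second term of $u$ then has mean $\eta(G(P)-\mathbb E_Pt-\xi)\le\eta$. If $J_s(P)\le R'$, this mean is negative by (3), and we take $Q=0$.

Otherwise take $Q=1$, and let $q(\cdot\mid\ell)$ mix $P(\cdot\mid\ell)$ with the uniform distribution, giving weight $\tau$ to the latter. The choice is arbitrary if $p(\ell)=0$. For small $\tau>0$,
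$$\mathbb E_P\Big(\frac{v(Y)}{q(Y\mid L)}\Big)^s\le(1-\tau)^{-s}\big(1-sJ_s(P)\big)<e^{-sR'}.$$
The first term of $u$ then has mean less than $-\eta$. ∎

We fix one such random move for each pair $(t,v)$. In the algorithm, the tolerance $t_x$ may depend measurably on the instance, within a finite set of tolerances.

---

**Algorithm 1.** Selective sampling with an evolving reference

**Input:** a class $\mathcal H$ of at most $N$ functions, tolerances $t_x$, and $s,R,R',\xi,\delta$.

**Initialize:** $W_0(h)=1/N$ for $h\in\mathcal H$, $\ B=s\ln N+\ln(1/\delta)$, $\ n=\lceil B/(sR)\rceil$, $\ m=\lceil B/(\eta\xi)\rceil$, $\ i=0$.

**repeat**

- Set $i\leftarrow i+1$. To each instance $x$ attach the vote $v_x(y)=\sum_{h:h(x)=y}W_{i-1}(h)$ and the random move for $(t_x,v_x)$. The reference $g_i(x)$ is the distribution of the ranking $\hat y$ in this move.
- Read $x_i$ and draw its move $(\hat y_i,Q_i,q_i)$.
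- If $Q_i=0$, set $W_i=W_{i-1}$. If $Q_i=1$, request $\ell_i$ and set
$$W_i(h)=W_{i-1}(h)\,\frac{q_i(h(x_i)\mid\ell_i)}{v_{x_i}(h(x_i))}.$$

**until** $n$ labels have been requested or $i=m$.

**Output:** the uniform mixture $\hat f$ of $g_1,\dots,g_i$.

---

The weights stay positive. After a query, the functions predicting $y$ have total weight $q_i(y\mid\ell_i)$, if there are any. So the weights always sum to at most one.

**Theorem 5.** *Algorithm 1 requests at most $\lceil(\ln N+s^{-1}\ln(1/\delta))/R\rceil$ labels. For every $\mathcal D$ and every $h\in\mathcal H$, with probability at least $1-\delta$,*
$$\operatorname{err}(\hat f)\le\operatorname{err}(h)+\mathbb E_{\mathcal D}\,t_x(h(x),\ell)+2\xi .$$

Proof: Put $e_i=\operatorname{err}(g_i)-\operatorname{err}(h)-\mathbb E_{\mathcal D}t_x(h(x),\ell)-\xi$. This quantity is determined by the history $\mathcal F_{i-1}$ before round $i$. Given this history and $x_i$, the move is independent of $\ell_i$. Applying (4) at $(h(x_i),\ell_i)$ and integrating over $(x_i,\ell_i)$ gives
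$$\mathbb E\Big[e^{sRQ_i}\Big(\frac{W_{i-1}(h)}{W_i(h)}\Big)^s\ \Big|\ \mathcal F_{i-1}\Big]\le1-\eta e_i\le e^{-\eta e_i}.$$
Hence
$$M_k=(NW_k(h))^{-s}\exp\Big(\sum_{i\le k}(sRQ_i+\eta e_i)\Big)$$
is a nonnegative supermartingale with $M_0=1$.

Let $T\le m$ be the last round. By optional stopping and Markov's inequality, $M_T\le1/\delta$ with probability at least $1-\delta$. Since $W_T(h)\le1$, on this event
$$sR\sum_{i\le T}Q_i+\eta\sum_{i\le T}e_i\le B.\tag{5}$$
If $n$ labels were requested, (5) gives $\sum_{i\le T} e_i\le0$. Otherwise $T=m$, and (5) gives $\sum_{i\le T} e_i\le m\xi$. In both cases the average of the $e_i$ is at most $\xi$. The claim follows because $\operatorname{err}(\hat f)$ is the average of the $\operatorname{err}(g_i)$. ∎

The same construction gives a passive learner.

**Lemma 6.** *Let $t\ge0$ and $\lambda>0$ satisfy $G(P)\le\mathbb E_Pt+\lambda J_s(P)$ for all hints. For every $n$ there is a passive learner with budget $n$ such that, for every $\mathcal D$ and $h\in\mathcal H$, with probability at least $1-\delta$,*
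$$\operatorname{err}(\hat f)\le\operatorname{err}(h)+\mathbb E_{\mathcal D}\,t(h(x),\ell)+\xi+\frac{\lambda B}{sn}.$$

Proof: In (4), allow only moves with $Q=1$, and set $R=0$ and $\eta=s/\lambda$. Given $P$, use the querying move from the proof of Lemma 4. The first term has mean at most $-sJ_s(P)+o(1)$ as $\tau\to0$. The second has mean at most $sJ_s(P)-\eta\xi$. So a random move satisfying (4) exists. Run Algorithm 1 with these moves for exactly $n$ rounds. Inequality (5) now reads $\sum_{i\le n}e_i\le\lambda B/s$. ∎

Proof of the upper bounds in Theorem 2: Let $0<R<R'<R''<I_{\rm act}$. The convex hull of $\{(C(P),G(P)):I(P)\le R''\}$ is compact. By Definition 1 it misses $(-\infty,\beta]\times[\varepsilon,\infty)$. Strict separation gives $a$ and $b,b'\ge0$ with
$$b'G(P)-bC(P)\le a<b'\varepsilon-b\beta\quad\text{whenever }I(P)\le R''.$$
The hint $P^0$ shows that $a\ge0$. Hence $b'>0$, and we normalize $b'=1$.

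By Lemma 3, choose $s$ with $I-J_s\le R''-R'$. Then $t=a+bc$ is a tolerance. Apply Theorem 5 to a best $h$, with $2\xi<\varepsilon-a-b\beta$. The algorithm succeeds with $\ln N/R+O(1)$ labels. Now let $R\uparrow I_{\rm act}$.

For passive learning let $0<R<R''<I_{\rm pas}$. Separating the convex hull of all points $(C,G,I)$ from $(-\infty,\beta]\times[\varepsilon,\infty)\times(-\infty,R'']$ gives, in the same way, $a,b,\lambda\ge0$ with
$$G\le a+bC+\lambda I\ \text{ for all hints},\qquad a+b\beta+\lambda R''<\varepsilon .$$
We may increase $\lambda$ slightly, so assume $\lambda>0$. Choose $s$ with $I-J_s\le R''-R$. Lemma 6 applies with $t=a+\lambda(R''-R)+bc$. For $n=\lceil B/(sR)\rceil$, it bounds the excess risk by $a+b\beta+\lambda R''+\xi$, which is below $\varepsilon$ for small $\xi$. Now let $R\uparrow I_{\rm pas}$.

It remains to make the output deterministic. In both cases the excess risk is at most $\varepsilon-2\zeta$ for some $\zeta>0$ independent of $N$, and we may run the learner with $\delta/3$. The distribution $\hat f(x)$ depends only on the vector $(h(x))_{h\in\mathcal H}$. Drawing one ranking for each value of this vector gives a deterministic function of mean risk $\operatorname{err}(\hat f)$. By Markov's inequality, its risk is at most $\operatorname{err}(\hat f)+\zeta$ with probability at least $\zeta/2$. Draw $\lceil2\zeta^{-1}\ln(3/\delta)\rceil$ such functions and return the best one on a fresh labeled sample. By Hoeffding's inequality, a sample size independent of $N$ ensures that this selection loses at most $\zeta$, with probability at least $1-\delta/3$. ∎

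### 3.3 A Matching Lower Bound

We let $\mathcal H$ be a random code and generate the labels once, by passing one codeword through a noisy channel. Below the claimed budget, the answers cannot be told apart from labels unrelated to $\mathcal H$.

**Lemma 7.** *Let $(w_j,P_j)_{j\le k}$ be a family with $\sum_jw_jG(P_j)>\varepsilon$, whose cost $\sum_jw_jC(P_j)$ is either zero or less than $\beta$. Let $R=\max_jI(P_j)$ for selective learners and $R=\sum_jw_jI(P_j)$ for passive learners, and let $\gamma\in(0,1/2)$. For all large $N$ there is a class of at most $N$ functions on which no learner with budget $n\le(1-2\gamma)\ln N/R$ succeeds. This holds even for deterministic labels and a known marginal.*

Proof: All $o(1)$ terms refer to $N\to\infty$ and are uniform over learners.

*Construction.* Let $\mathcal X=\{1,\dots,k\}\times\{1,\dots,N\}$, where each point $(j,u)$ of region $j$ has mass $w_j/N$. Draw $\mathcal H=(h_1,\dots,h_N)$ with all values independent and $h_i(x)\sim\pi_j$ in region $j$. We draw the labeling function $\phi$ in one of two ways.

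- Under $\mathbb P_1$, choose $i^*$ uniformly, and draw $\phi(x)\sim P_j(\cdot\mid Y=h_{i^*}(x))$ independently over $x$.
- Under $\mathbb P_0$, draw $\phi(x)\sim p_j$ independently over $x$ and independently of $\mathcal H$.

Fix a learner for each class. We allow a selective learner to query any points it likes, which only strengthens it, and we assume that it makes exactly $n$ queries. After it returns $\hat f$, we also query $K=\lceil\sqrt{\ln N}\rceil$ test points drawn from $\mathcal D_{\mathcal X}$. Let $z=(x_t,\ell_t)_{t\le n+K}$ be the transcript and $j_t$ the region of $x_t$. Let $\omega$ collect the learner's randomness and all draws from $\mathcal D_{\mathcal X}$.

*The laws of $(\mathcal H,\omega,z)$ under $\mathbb P_0$ and $\mathbb P_1$ are close.* Define
$$\Lambda_h(z)=\prod_t\frac{P_{j_t}(h(x_t),\ell_t)}{\pi_{j_t}(h(x_t))\,p_{j_t}(\ell_t)},$$
where the product is over first visits to points. Given $(\mathcal H,\omega)$, the queries are determined by the earlier answers. The likelihood ratio of the two laws is therefore $\bar\Lambda(z)=\frac1N\sum_i\Lambda_{h_i}(z)$.

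Fix any transcript $z$ with all $p_{j_t}(\ell_t)>0$. The variables
$$X_i=\Lambda_{h_i}(z)\,\mathbb I[\Lambda_{h_i}(z)\le N^{1-\gamma}]$$
are i.i.d. and nonnegative. Their mean $\theta(z)$ is at most one, so their second moment is at most $N^{1-\gamma}$. The Chernoff bound, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives
$$\mathbb P\Big(\frac1N\sum_iX_i<\theta(z)-N^{-\gamma/4}\Big)\le\exp(-N^{\gamma/2}/2).$$
There are at most $(kN|\mathcal L|)^{n+K}=e^{O(\ln^2N)}$ transcripts. So with probability $1-o(1)$ over $\mathcal H$, the bound $\bar\Lambda(z)\ge\theta(z)-N^{-\gamma/4}$ holds for all of them at once. The total variation distance between the two laws thus satisfies
$$\mathbb E_0\big(1-\bar\Lambda(z)\big)_+\le\mathbb E_0\big(1-\theta(z)\big)+o(1).\tag{6}$$

Weighting by $\Lambda_h(z)$ changes the law of $h(x_t)$ from $\pi_{j_t}$ to $P_{j_t}(\cdot\mid L=\ell_t)$. Draw auxiliary rankings $Y_t$ independently from the latter laws. Then $1-\theta(z)$ is the conditional probability, given $z$, that
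$$\sum_t\ln\frac{P_{j_t}(Y_t,\ell_t)}{\pi_{j_t}(Y_t)\,p_{j_t}(\ell_t)}>(1-\gamma)\ln N,$$
where repeated visits contribute zero.

Under $\mathbb P_0$, given the past and a new point $x_t$, the pair $(Y_t,\ell_t)$ has law $P_{j_t}$. The corresponding term is bounded by a constant depending only on the family, and it has mean $I(P_{j_t})$. For a selective learner this is at most $R$. For a passive learner, its average over $x_t\sim\mathcal D_{\mathcal X}$ is at most $R$. In both cases the conditional means sum to at most
$$(n+K)R\le(1-2\gamma+o(1))\ln N .$$
There are $O(\ln N)$ terms, so Azuma's inequality shows that the right side of (6) is $o(1)$.

*The learner fails.* Let $\bar r=\sum_jw_jr(p_j)$, and let $S$ be the average cost of $\hat f$ on the test points. Under $\mathbb P_0$, the label of an unvisited point of region $j$ has law $p_j$ given the past. The visited points have mass at most $(n+K)/N$. Each test cost thus has conditional mean at least $\bar r-o(1)$. By Azuma's inequality, $\mathbb P_0(S\ge\bar r-\zeta)\to1$ for every $\zeta>0$. Since $S$ is a function of $(\mathcal H,\omega,z)$, the same holds under $\mathbb P_1$.

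Under $\mathbb P_1$, Hoeffding's inequality gives $S-\operatorname{err}(\hat f)\to0$ and $\operatorname{err}(h_{i^*})\to\sum_jw_jC(P_j)$ in probability. If the last sum is zero, then $\operatorname{err}(h_{i^*})=0$ almost surely. Since $\bar r-\sum_jw_jC(P_j)>\varepsilon$, the event
$$\min_{h\in\mathcal H}\operatorname{err}(h)\le\beta\quad\text{and}\quad\operatorname{err}(\hat f)>\min_{h\in\mathcal H}\operatorname{err}(h)+\varepsilon$$
has probability $1-o(1)$. If the chosen learners all succeeded, it would have probability at most $\delta$. ∎

Proof of the lower bounds in Theorem 2: Take any admissible family and replace each $P_j$ by $(1-\tau)P_j+\tau P^*$. The average cost is multiplied by $1-\tau$. By concavity, the average gain becomes at least $(1-\tau)\varepsilon+\tau r^*>\varepsilon$. Lemma 7 therefore applies. Let $\gamma$ and $\tau$ tend to zero, use the continuity of $I$, and optimize over the family. ∎

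## 4 Application to Ranking Costs

We first compute the two constants at high accuracy and classify all costs. We then evaluate the costs (1) and (2), and finally give bounds that hold for every $N$.

### 4.1 Which Costs Benefit from Selective Sampling

For distributions $\pi$ on $\mathcal Y$ and $p$ on $\mathcal L$, put
$$\tilde c(y,\ell)=c(y,\ell)-c(\pi,\ell)-c(y,p)+c(\pi,p),\qquad V(\pi,p)=\mathbb E_{\pi\otimes p}\,\tilde c^{\,2}.$$
Then $|\tilde c|\le2$. Moreover, $\tilde c$ is the residual of $c$ after orthogonal projection onto additive functions, so
$$V(\pi,p)=\min_{\alpha,\alpha'}\ \mathbb E_{\pi\otimes p}\big(c(Y,L)-\alpha(Y)-\alpha'(L)\big)^2.\tag{7}$$

**Lemma 8.** *For a hint with marginals $\pi,p$, let $V=V(\pi,p)$ and $\kappa=c(\pi,p)-r(p)\ge0$. Then*
$$G+\kappa\le\sqrt{2VI}+\tfrac23I\qquad\text{and}\qquad G+\kappa\le4\sqrt{VJ_{1/2}}+8J_{1/2}.$$

Proof: Write $U=\pi\otimes p$. We have $G+\kappa=-\mathbb E_P\tilde c$ and $\mathbb E_U\tilde c=0$. The Donsker–Varadhan inequality and Bernstein's bound on moment generating functions [4] give, for $0<\lambda<3/2$,
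$$-\lambda\,\mathbb E_P\tilde c\le I+\ln\mathbb E_Ue^{-\lambda\tilde c}\le I+\frac{\lambda^2V}{2(1-2\lambda/3)}.$$
Dividing by $\lambda$ and optimizing gives the first inequality.

For the second, note that $J_{1/2}=\min_\nu\|\sqrt P-\sqrt{\nu\otimes p}\|_2^2$. Taking marginals contracts the Hellinger distance, so the minimizer satisfies $\|\sqrt\pi-\sqrt\nu\|_2^2\le J_{1/2}$. Hence $\|\sqrt P-\sqrt U\|_2\le2\sqrt{J_{1/2}}$. Now sum $-\tilde c$ against
$$P-U=2\sqrt U(\sqrt P-\sqrt U)+(\sqrt P-\sqrt U)^2,$$
using Cauchy–Schwarz on the first term and $|\tilde c|\le2$ on the second. ∎

Define the *tie variance* of $p$ by
$$\sigma(p)^2=\max\{V(\pi,p):\pi\text{ is supported on the Bayes rankings of }p\}.$$

**Theorem 9.** *For $\beta>0$,*
$$\Gamma_{\rm act}(\beta):=\lim_{\varepsilon\to0}\frac{\varepsilon^2}{I_{\rm act}(\beta,\varepsilon)}=2\sup\Big(\sum_jw_j\sigma(p_j)\Big)^2,$$
$$\Gamma_{\rm pas}(\beta):=\lim_{\varepsilon\to0}\frac{\varepsilon^2}{I_{\rm pas}(\beta,\varepsilon)}=2\sup\sum_jw_j\sigma(p_j)^2,$$
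*where the suprema are over finite families of label distributions, with weights summing to one, such that $\sum_jw_jr(p_j)\le\beta$.*

Proof: Given such a family, let $\pi_j$ attain $\sigma_j=\sigma(p_j)$, with residual $\tilde c_j$. For small $u_j\ge0$, the hint $P_j=(1-u_j\tilde c_j)\,\pi_j\otimes p_j$ has marginals $\pi_j$ and $p_j$. Its cost is at most $r(p_j)$, its gain is $u_j\sigma_j^2$, and its information is $(1+o(1))u_j^2\sigma_j^2/2$. Take $u_j=u/\sigma_j$ in the selective case, with $u_j=0$ if $\sigma_j=0$, and take $u_j=u$ in the passive case. Unless all $\sigma_j$ vanish, choose $u$ so that the average gain is $\varepsilon$. This bounds both lower limits from below as claimed.

Conversely, for each $\varepsilon$ choose an admissible family of at most four hints whose objective $R_\varepsilon$ is within a factor $1+\varepsilon$ of the infimum. Then $R_\varepsilon\to0$, because the single hint $(1-\varepsilon/r^*)P^0+(\varepsilon/r^*)P^*$ is admissible. Lemma 8 gives
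$$\varepsilon\le\sum_jw_j(G_j+\kappa_j)\le\sum_jw_j\sqrt{2V_jI_j}+\tfrac23R_\varepsilon\longrightarrow0.\tag{8}$$
Any sequence $\varepsilon\to0$ has a subsequence along which the $(w_j,\pi_j,p_j)$ converge. By (8), both $\sum_jw_jG_j$ and $\sum_jw_j\kappa_j$ tend to zero. In the limit, therefore, $\sum_jw_jr(p_j)\le\beta$, and $\pi_j$ is supported on Bayes rankings whenever $w_j>0$.

Divide (8) by $\sqrt{2R_\varepsilon}$. In the selective case this gives $\varepsilon/\sqrt{2R_\varepsilon}\le\sum_jw_j\sqrt{V_j}+o(1)$. In the passive case Cauchy–Schwarz gives the bound $(\sum_jw_jV_j)^{1/2}+o(1)$. The continuity of $V$ finishes the proof. ∎

A member of a set of rankings is *dominant* if, on every label, it costs no more than any other member. We call a cost *decisive* if, for every label, the set of perfect rankings has a dominant member.

**Theorem 10.** *For $0<\beta\le1$, with constants depending only on $c$, we have $\Gamma_{\rm pas}(\beta)=\Theta(\beta)$ and*
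$$\Gamma_{\rm act}(\beta)=\begin{cases}\Theta(\beta^2)&\text{if }c\text{ is decisive},\\ \Theta(\beta)&\text{otherwise}.\end{cases}$$

Proof: We use two observations. First, if $y$ and $y'$ are Bayes rankings of $p$, the uniform distribution on them shows that
$$\sigma(p)^2\ge\tfrac14\,\mathbb E_p\big(c(y,L)-c(y',L)\big)^2.\tag{9}$$
Second, suppose that a set $\mathcal Z$ of rankings has no dominant member. Then for some $p$ of full support, $c(\cdot,p)$ has two minimizers in $\mathcal Z$ with different cost vectors. If not, the minimizing cost vector would be unique, hence locally constant, on the connected set of such $p$. By continuity it would be dominant.

By (7), $\sigma^2\le r$, so $\Gamma_{\rm act}\le\Gamma_{\rm pas}\le2\beta$. Since $r^*>0$, the set $\mathcal Y$ has no dominant member, so some $p$ has $\sigma(p)>0$. Giving it weight $\beta$, and the remaining weight to a point mass, shows that $\Gamma_{\rm pas}=\Omega(\beta)$ and $\Gamma_{\rm act}=\Omega(\beta^2)$.

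Let $c_0$ be the least positive value of $c$. Suppose that $c$ is decisive and $r(p)<c_0/|\mathcal L|$. Every Bayes ranking of $p$ is then perfect for a fixed most probable label. The dominant ranking for that label is nowhere worse, so the two have equal costs on the support of $p$. Thus $\sigma(p)=0$. It follows that $\sigma\le|\mathcal L|\,r/c_0$ everywhere, and $\Gamma_{\rm act}=O(\beta^2)$.

Suppose instead that the set $\mathcal Z$ of perfect rankings for some label $\ell_0$ has no dominant member. Take $p$ and $y,y'\in\mathcal Z$ from the second observation, and put
$$p'=(1-u)\delta_{\ell_0}+up,\qquad u=c_0\beta/2 .$$
Under $p'$, rankings in $\mathcal Z$ have risk $u\,c(\cdot,p)\le c_0/2$, and all others have risk at least $c_0/2$. So $y$ and $y'$ are Bayes rankings of $p'$, and $r(p')\le\beta$. By (9), $\sigma(p')^2=\Omega(\beta)$. The family consisting of $p'$ alone gives $\Gamma_{\rm act}=\Omega(\beta)$. ∎

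The last step explains the obstruction. A label that is perfect for two competing rankings says nothing about which one is better. Such labels can dilute the informative ones throughout the instance space while adding nothing to the risk.

### 4.2 Total Orders and Relevance Judgments

Every distance between total orders is decisive, since each label has one perfect ranking. With relevance judgments and $A\ge3$, the rank loss, average precision and untruncated NDCG are not decisive. Indeed, a dominant ranking for the label $\{1\}$ would have to be perfect for both $\{1,2\}$ and $\{1,3\}$. Prior knowledge about the labels can change the answer: precision at $k$ is decisive if every label has exactly $k$ relevant alternatives.

**Proposition 11.** *Let $0<\beta\le1/2$.*

*(a) For the costs (1) and every $A\ge2$, $\Gamma_{\rm pas}(\beta)=\beta$ and $\Gamma_{\rm act}(\beta)=2\beta^2$.*

*(b) For the same costs and $0<\varepsilon<1/2$, $I_{\rm pas}(0,\varepsilon)=2\varepsilon\ln2$ and $I_{\rm act}(0,\varepsilon)=H_2(\varepsilon)$, where $H_2$ is the binary entropy.*

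*(c) For the rank loss (2) and every $A\ge3$, $\ \big(\frac{A-2}{A-1}\big)^2\beta\le\Gamma_{\rm act}(\beta)\le\Gamma_{\rm pas}(\beta)=\beta$.*

Proof: (a) Reversing a ranking changes the sign of $\psi$, so $r\le1/2$. Let $a=\mathbb E_\pi\psi$ and $b=\mathbb E_p\psi$. Then $\tilde c(y,\ell)=-\frac12\langle\psi(y)-a,\psi(\ell)-b\rangle$, and
$$V\le\tfrac14(1-\|a\|^2)(1-\|b\|^2)\le\tfrac14(1-\|a\|\|b\|)^2\le c(\pi,p)^2.$$
Hence $\sigma\le r$ and $\sigma^2\le r/2$. If $p$ is uniform on a ranking and its reversal, all rankings are Bayes and $\sigma(p)=r(p)=1/2$. Give this $p$ weight $2\beta$, give the remaining weight to a point mass, and apply Theorem 9.

(b) A hint of zero cost has $Y=L$. Its information is the entropy of $p$, and its gain is $r(p)\le\min(1/2,\,1-\max_\ell p(\ell))$. The entropy is at least $H_2(1-\max_\ell p(\ell))$ if $\max_\ell p(\ell)\ge1/2$, and at least $\ln2$ otherwise. So $I\ge H_2(G)\ge2G\ln2$, which gives both lower bounds. Equality is attained with labels supported on a ranking and its reversal. In the selective case, use probabilities $\varepsilon$ and $1-\varepsilon$. In the passive case, use equal probabilities with weight $2\varepsilon$, and give the remaining weight to $P^0$.

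(c) By (2), $c(y,p)$ is a constant plus $\sum_ia_iy(i)$ for some coefficients $a_i$. The Bayes rankings sort the alternatives by decreasing $a_i$, in any order within blocks of equal coefficients. Let $\bar y$ be the Bayes ranking $y$ with each block reversed. The vector $y+\bar y$ does not depend on $y$, and $c$ is affine in $y$. Hence
$$\mu(\ell)=\tfrac12\big(c(y,\ell)+c(\bar y,\ell)\big)$$
is the same for all Bayes rankings, and $\mathbb E_p\mu=r(p)$. Since costs lie in $[0,1]$, we have $|c(y,\ell)-\mu(\ell)|\le\min(\mu(\ell),1/2)$. By (7), $\sigma(p)^2\le r(p)/2$, so $\Gamma_{\rm pas}\le\beta$.

Let $p$ be uniform on the label $\{2\}$ and its complement. Their costs are $\frac{y(2)-1}{A-1}$ and $\frac{A-y(2)}{A-1}$, which sum to one. So all rankings are Bayes and $\sigma(p)=r(p)=1/2$. As in (a), $\Gamma_{\rm pas}=\beta$.

Finally, let $p'=(1-2\beta)\delta_{\{1\}}+2\beta p$. Every ranking with alternative 1 first is Bayes, and $r(p')=\beta$. Apply (9) to two such rankings, with alternative 2 second in one and last in the other. This gives $2\sigma(p')^2\ge\big(\frac{A-2}{A-1}\big)^2\beta$. ∎

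### 4.3 Bounds for Every Class Size

Theorem 5 also gives bounds without any limit, with constants that do not depend on $A$. For a reference $g$ that is a finite mixture of ranking functions, let
$$d_x(y)=\max_\ell\,|c(y,\ell)-c(g(x),\ell)|.$$
This is a symmetrized form of the divergence of [2], and it requires no label.

**Proposition 12.** *Let $\beta,\Delta,\varepsilon\in(0,1]$ and $N\ge2$. The following bounds hold with universal constants.*

*(a) If $\mathcal L=\mathcal Y$ and $\sqrt c$ is a metric, as it is for every metric cost and for the costs (1), then*
$$n_{\rm act}(N)=O\Big(\Big(\frac{\beta^2}{\varepsilon^2}+\frac1\varepsilon\Big)\ln\frac N\delta\Big).$$

*(b) For every cost and every reference $g$, Algorithm 1 can be run with*
$$O\Big(\Big(\frac{\beta\Delta}{\varepsilon^2}+\frac1\varepsilon\Big)\ln\frac N\delta\Big)$$
*labels so that, for each $h\in\mathcal H$ with $\operatorname{err}(h)\le\beta$ and $\mathbb E\,d_x(h(x))\le\Delta$, we have $\operatorname{err}(\hat f)\le\operatorname{err}(h)+\varepsilon$ with probability at least $1-\delta$.*

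Proof: We apply Theorem 5 with $s=1/2$, $R=R'/2$ and $\xi=\varepsilon/4$. It suffices to give tolerances whose mean at $h$ is at most $\varepsilon/2$. To check (3), consider a hint with $G>0$ and $J_{1/2}\le R'$, and write $r=r(p)=C+G$.

(a) Take $R'=2^{-14}\min(\varepsilon,\varepsilon^2/\beta^2)$, and let $y_0$ be a Bayes ranking of $p$. The triangle inequality for $\sqrt c$ gives
$$\big(c(y,\ell)-c(y,y_0)-c(y_0,\ell)\big)^2\le4\,c(y,y_0)\,c(y_0,\ell),\qquad\mathbb E_\pi c(Y,y_0)\le2C+2r\le4r .$$
By (7), $V\le16r^2$. Lemma 8 yields $G\le16(C+G)\sqrt{R'}+8R'$, and $16\sqrt{R'}\le1/2$. So $t=16R'+32\sqrt{R'}\,c$ is a tolerance. Its mean at a best $h$ is at most $16R'+32\sqrt{R'}\beta\le\varepsilon/2$.

(b) Take $R'=2^{-14}\min(\varepsilon,\varepsilon^2/(\beta\Delta))$. Fix $x$ and put $\bar d=\mathbb E_\pi d_x(Y)$. For independent $Y,Y'\sim\pi$ and $L\sim p$, (7) gives
$$V\le\tfrac12\mathbb E\big(c(Y,L)-c(Y',L)\big)^2\le\tfrac12\mathbb E\big[(d_x(Y)+d_x(Y'))(c(Y,p)+c(Y',p))\big].$$
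The variable $c(Y,p)-r$ is nonnegative with mean $\kappa$, and $d_x\le1$. Therefore
$$V\le2r\bar d+2\kappa\le2C\bar d+2(G+\kappa).$$
Insert this in Lemma 8 and use $4\sqrt{2R'(G+\kappa)}\le(G+\kappa)/2+16R'$. We obtain $G\le48R'+12\sqrt{R'C\bar d}$. By the arithmetic–geometric mean inequality,
$$t_x(y,\ell)=48R'+6\sqrt{R'\beta\Delta}\,\Big(\frac{c(y,\ell)}\beta+\frac{d_x(y)}\Delta\Big)$$
is a tolerance. Its mean at $h$ is at most $48R'+12\sqrt{R'\beta\Delta}\le\varepsilon/2$. ∎

In part (b), the divergence from the reference multiplies the leading term $\beta/\varepsilon^2$, even for costs that are not decisive. The risk of the reference does not enter the guarantee, so the learned function can improve on it, as asked in the conclusion of [2].

## 5 Conclusion

We determined the worst-case label complexity of selective sampling, with its exact leading constant, for every cost on finite sets of rankings and labels. The formula shows that an unbounded saving at high accuracy depends on one property of the cost, namely whether each label singles out a best ranking. Distances between total orders have this property, and the rank loss does not.

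The result has three limitations. (1) It concerns the worst class of a given size. It does not contradict the savings observed in [2] on particular corpora, and it does not subsume the class-by-class bounds of [9] for binary VC classes. (2) The output need not belong to $\mathcal H$. (3) Algorithm 1 keeps one weight per function and solves a game over rankings at each instance, so it is not computationally efficient. Natural next questions are whether the optimal constant can be reached efficiently for linear scoring functions, and how the formula changes when the expert is paid per judged alternative.
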